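\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}

\begin{document}
\begin{frontmatter}

\title{Channel age and lifetime determine the worst-case gain margin of
homeostasis with fast local adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron can control its ion channels by adjusting synthesis at the soma and
degradation in the dendrites. We ask how much of the gain margin of the global
loop the local loops can take away. We study local stability in the trafficking
model of Aljaberi, Bellotti, O'Leary and Forni, under an explicit condition
that adaptation is fast. Let $k$ be the rate of the global loop, $\tau$ the
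mean age of the channels, and $\theta$ the longest channel lifetime in an
adaptive compartment, each corrected for the finite speed of adaptation.
Apart from the borderline case, we determine exactly which upper bounds on
these three numbers guarantee stability for all morphologies and local gains.
In particular, $k(\frac{2}{\pi}\tau+C\theta)<1$ suffices, with
$C=0.0799\ldots$, and neither coefficient can be lowered. The second term comes
from phase lead, through which adaptation can destabilize a neuron whose global
loop alone has an arbitrarily large margin. The term can be dropped when
$\theta$ is at most five times the shortest channel lifetime. Instability with
$k\tau<1$ requires three adaptive compartments, and three are enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The channels and receptors of a neuron are replaced many times during its life,
while its average activity stays close to a set point
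\citep{turrigiano2008}. A standard explanation is integral feedback from
calcium to mRNA synthesis \citep{oleary2014}. The mRNA is made in the soma and
is partly translated in the dendrites \citep{glock2017}. The controller
therefore senses the outcome of decisions taken some time earlier, and it
oscillates if its gain is too high. This limitation has been studied for
crowded transport \citep{aljaberi2019}, for growing dendrites
\citep{aljaberi2020}, and in reconstructed morphologies \citep{thesis}.

\cite{source} add a second mechanism, in which each compartment adjusts its
mRNA degradation rate according to its own channel density. They give a
stability theorem for small global gain and fast adaptation, and they report
from simulations that adaptation can both damp and excite oscillations. Their
destabilizing example, however, uses a gain at which the neuron already
oscillates without adaptation. This leaves two questions:
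\begin{enumerate}
\item[(i)] can fast local adaptation destabilize a neuron that is stable
without it, and in which morphologies?
\item[(ii)] how much global gain is safe, whatever the morphology and the
local gains?
\end{enumerate}

Without adaptation, the best general answer to (ii) that we know comes from
delay equations. The plant then has a nonnegative impulse response, so it acts
as a distributed delay. \cite{krisztin1990} proved that an integrator of rate
$k$, in negative feedback with any delay distribution of mean $\tau$, is stable
if $k\tau<\pi/2$. \cite{bernard2015} obtained the optimal condition for a leaky
integrator. Both results need a nonnegative kernel, and adaptation makes the
kernel change sign. Passivity criteria for coupled compartments
\citep{arcak2008} do allow local negative feedback, but they do not address the
margin of an outer loop that acts at one site and senses the others.

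Firstly, we answer (ii) with the exact worst-case margin in terms of channel
age and channel lifetime (Theorem~\ref{thm:main}). Secondly, we show that the
bound $\pi/2$ survives fast adaptation of any strength if the lifetimes are
comparable across the cell (Theorem~\ref{thm:uniform}). Finally, we find the
optimal coefficient of the lifetime when the number of adaptive compartments,
or the depth of the tree, is limited (Theorem~\ref{thm:depth}). This answers
(i): in a cable of four compartments, adaptation can consume an arbitrarily
large gain margin (Corollary~\ref{cor:cable}). All results concern local
stability and assume the speed condition \eqref{eq:fast}.

Two ideas in the proofs are borrowed. The reduction of a frequency response to
a mixture of two terms is modeled on \cite{bernard2015}. The polygon argument
for Theorem~\ref{thm:depth} adapts the method of \cite{dmitriev1946} for the
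eigenvalues of stochastic matrices.

Section~\ref{sec:model} recalls the model and defines the three numbers.
Section~\ref{sec:margin} gives the gain margin, and Section~\ref{sec:morph}
examines the role of morphology. The proofs come after the conclusions.

\section{Trafficking with global and local feedback}
\label{sec:model}
\subsection{The closed loop}
We use the model of \cite{source}. There are $n$ compartments, and the soma has
index $1$. Compartment $j$ holds a precursor $m_j$, which moves to compartment
$l$ at rate $v_{jl}\ge0$, and a channel $g_j$, which does not move:
\begin{equation}
\label{eq:model}
\begin{aligned}
\dot m&=(L-\Omega_m)m+Bu,\\
\dot g&=Sm-\Omega_g g,\\
\dot u&=k_G\big([Ca^{2+}]_{\rm target}-\psi(c^\top g)\big)-\gamma_G u .
\end{aligned}
\end{equation}
Here $L_{lj}=v_{jl}$ for $l\ne j$, the columns of $L$ sum to zero, and
$B=(1,0,\dots,0)^\top$. The matrices $S,\Omega_m,\Omega_g$ are diagonal, with
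positive entries $s_j,\omega^m_j,\omega^g_j$. In a set $\II$ of \emph{adaptive}
compartments,
\begin{equation}
\label{eq:adapt}
\epsilon\dot\omega^m_j=-\gamma_L\omega^m_j+k_L(g_j-\bar g_j)
+\phi_{\ell b}(\omega^m_j).
\end{equation}
Elsewhere $\omega_j^m\ge\bar\omega$ is constant. The barrier $\phi_{\ell b}$ is
$C^1$ and nonincreasing on $(\bar\omega,\infty)$, and vanishes outside a thin
layer above $\bar\omega$. The constants
$k_G,\gamma_G,k_L,\gamma_L,\epsilon,\bar\omega$ are positive.

\textit{Standing Assumption.} The transport graph is connected, and $v_{jl}>0$
if and only if $v_{lj}>0$. The weights satisfy $c\ge0$, $c\neq0$. The calcium
map $\psi$ is $C^1$ on $[0,\infty)$, with $\psi'>0$.

We fix an equilibrium $(m^*,g^*,u^*,\omega^*)$ with $u^*>0$ and write
$G^*=c^\top g^*$. We call it \emph{stable} if its Jacobian is Hurwitz, that is,
if it is locally exponentially stable. We call it \emph{unstable} if the
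Jacobian has an eigenvalue with positive real part.

\subsection{Loop rate, channel age and channel lifetime}
Let $\theta_j=1/\omega_j^g$ be the channel lifetime in compartment $j$. For
$j\in\II$, the strength and the time constant of the local loop are
\[
\kappa_j=\frac{k_Lg_j^*}{\gamma_L-\phi_{\ell b}'(\omega_j^*)},\qquad
\epsilon_j=\frac{\epsilon}{\gamma_L-\phi_{\ell b}'(\omega_j^*)} .
\]
For $j\notin\II$ we set $\kappa_j=\epsilon_j=0$.

\textit{Standing Assumption.} Adaptation is fast, in the sense that
\begin{equation}
\label{eq:fast}
\mu_j:=\omega_j^*-\kappa_j\epsilon_j/\theta_j>0\quad\text{for all }j .
\end{equation}
The equilibrium does not depend on $\epsilon$, so for any local gain
\eqref{eq:fast} holds once $\epsilon$ is small. It is enough that
$\epsilon k_L\omega_j^gg_j^*<\gamma_L^2\omega_j^*$ on $\II$.

Put $A=\diag\{\mu_j\}-L$, $w=A^{-1}B>0$, and $t_j=(A^{-1}w)_j/w_j$. Let $p$ be
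the probability vector with $p_j$ proportional to $c_js_j\theta_jw_j$. Define
\begin{equation}
\label{eq:three}
\begin{gathered}
k=k_G\psi'(G^*)\sum_jc_js_j\theta_jw_j,\\
\tau=\sum_jp_j(t_j+\theta_j),\qquad
\theta=\max_{j\in\II}(\theta_j+\epsilon_j),
\end{gathered}
\end{equation}
with $\theta=0$ if $\II$ is empty.

These numbers have a direct meaning as $\epsilon\to0$. In that limit
$k=k_G\psi'(G^*)G^*/u^*$ is the relative rate of change of synthesis per unit
of relative error in $c^\top g$. The number $\tau$ is the mean age of the
sensed channels, counted from the synthesis of their precursor. The number
$\theta$ is the longest channel lifetime in an adaptive compartment.

\section{The gain margin}
\label{sec:margin}
\subsection{Arbitrary lifetimes}
An adaptive compartment lets a sudden excess of precursor pass. It removes a
sustained excess, but only after its channels have accumulated. For the
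compartments downstream it is therefore a high-pass filter. Transport delays an
oscillation of frequency $\nu$, and adaptation advances it. We will see that an
advance by an angle $\alpha$ comes with an attenuation factor of at most
$e^{-\alpha/(\nu\theta)}$.

Consider then a mixture of one delayed and one advanced signal,
\begin{equation}
\label{eq:h}
h=q\,e^{-\ii y}+(1-q)\rho\,e^{\ii\alpha},
\end{equation}
where $q\in[0,1]$, $y\in[0,\pi]$ and
$\alpha\in[\frac\pi2,\frac{3\pi}2]$. For $\tau,\theta>0$, let
$\Phi(\tau,\theta)$ be the supremum of $-\im h/\nu$ over all $\nu>0$ and all
such mixtures with
\begin{equation}
\label{eq:constraints}
\re h<0,\qquad qy\le\nu\tau,\qquad 0\le\rho\le e^{-\alpha/(\nu\theta)} .
\end{equation}
The function $\Phi$ is nondecreasing in both arguments. Let $x_0=4.4934\ldots$
be the first positive root of $\tan x=x$, and set
\[
C=\frac{1}{e\sqrt{1+x_0^2}}=0.0799\ldots
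\]

\begin{thm}
\label{thm:main}
Under the standing assumptions, with $\II\ne\emptyset$:
\begin{enumerate}
\item[(a)] If $k\,\Phi(\tau,\theta)<1$, the equilibrium is stable.
\item[(b)] Let $k_0,\tau_0,\theta_0>0$ satisfy $k_0\Phi(\tau_0,\theta_0)>1$.
There is a neuron that, for all sufficiently small $\epsilon$, has an unstable
equilibrium with $k<k_0$, $\tau<\tau_0$ and $\theta<\theta_0$. It consists of a
soma and two unbranched dendrites, with equal weights $c_j$, positive set
points $\bar g_j$ and an inactive barrier.
\item[(c)] $\max\{\frac2\pi\tau,C\theta\}\le\Phi(\tau,\theta)
\le\frac2\pi\tau+C\theta$.
\end{enumerate}
\end{thm}

Thus $1/\Phi$ is the exact worst-case limit on $k$, and
\begin{equation}
\label{eq:simple}
k\Big(\frac2\pi\,\tau+C\theta\Big)<1
\end{equation}
is a stability criterion in which neither coefficient can be lowered, even at
the price of raising the other. Compared with the criterion of
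\cite{krisztin1990}, fast adaptation of any strength, on any graph, costs at
most an extra delay of $\frac\pi2C\theta<0.126\,\theta$.

\begin{rem}
The second term does not rely on a large leak $\gamma_G$. Take $q=0$,
$\rho=1/e$, and $\alpha=\nu\theta$ just below $3\pi/2$ in the construction for
(b). This gives unstable neurons with $k\tau$ and $\gamma_G\theta$ arbitrarily
small, and with $k\theta$ close to $3\pi e/2\approx12.8$. The optimum over all
leaks, as $\tau\to0$, is $1/C\approx12.5$.
\end{rem}

\subsection{Comparable lifetimes}
The second term in \eqref{eq:simple} is needed only if some adaptive
compartment holds channels that far outlive some of the sensed channels.

\begin{thm}
\label{thm:uniform}
Under the standing assumptions, suppose that $\theta\le5\theta_j$ whenever
$c_j>0$. If $k\tau<\pi/2$, the equilibrium is stable. The constant $\pi/2$
cannot be increased, even for equal lifetimes and $\II=\emptyset$.
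\end{thm}

This gives an explicit gain for neurons with a common channel degradation rate
$\omega^g$, such as those simulated by \cite{source}. Let
$0<\mu\le\min_j\mu_j$. The entries of $e^{-At}B$ are nonnegative and sum to at
most $e^{-\mu t}$, so $\sum_jw_j\le\mu^{-1}$ and $\sum_jw_jt_j\le\mu^{-2}$.
Hence, if $\epsilon\omega^g\le4\gamma_L$, the equilibrium is stable when
\begin{equation}
\label{eq:apriori}
k_G\,\psi'(G^*)\max_j(c_js_j)<\frac\pi2\,
\frac{(\mu\omega^g)^2}{\mu+\omega^g}.
\end{equation}
Any $\mu<\bar\omega$ may be used once $\epsilon$ is small. The right-hand side
then involves neither the transport graph, nor the local gain, nor the leak. By
contrast, the gain allowed by the Lyapunov estimate of \cite{source} tends to
zero with $\gamma_G$.

\section{Morphology and competition between the loops}
\label{sec:morph}
A single high-pass stage advances the phase by less than $\pi/2$, so several
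stages must cooperate to cause instability. For $d\ge1$, define
\[
C_d=\frac{d^d}{(d+1)^{d+1}}\,
\max_{0<\varphi\le\pi/2}\frac{-\sin d\varphi}{\sin\varphi}\,
\cos^{d+1}\varphi .
\]
Then
\begin{equation}
\label{eq:values}
C_1=C_2=0,\quad C_3=\tfrac1{1024},\quad C_4=\tfrac{27}{6250},\quad
\lim_{d\to\infty}C_d=C .
\end{equation}

\begin{thm}
\label{thm:depth}
Under the standing assumptions, with $\II\neq\emptyset$, suppose that one of
the following holds:
\begin{enumerate}
\item[(a)] at most $d$ compartments are adaptive;
\item[(b)] the graph is a tree, every compartment is within $d$ edges of the
soma, and $\epsilon_j\le\theta_j$ for all $j$.
\end{enumerate}
If $k(\tau+C_d\theta)<1$, the equilibrium is stable.

The constant $C_d$ is optimal in both cases. If $k_0,\tau_0,\theta_0>0$ and
$k_0C_d\theta_0>1$, there is a cable of $d+1$ compartments, the first $d$ of
them adaptive, that for all sufficiently small $\epsilon$ has an unstable
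equilibrium with $k<k_0$, $\tau<\tau_0$ and $\theta<\theta_0$.
\end{thm}

In (a) the graph may have any size and may contain cycles. With one or two
adaptive compartments, $k\tau<1$ therefore ensures stability for all lifetimes.
With three, no positive bound on $k\tau$ does.

\begin{cor}
\label{cor:cable}
For every $M\ge1$ there is a cable of four compartments with an equilibrium
that, for all sufficiently small $\epsilon$,
\begin{enumerate}
\item[(a)] is stable if $u$ is held at $u^*$;
\item[(b)] is stable if $\omega^m$ is held at $\omega^*$, and remains so when
the linearized global gain is multiplied by any factor in $(0,M]$;
\item[(c)] is unstable when both loops are active.
\end{enumerate}
\end{cor}

As an illustration, take three adaptive compartments with unit lifetime, each
with $\kappa_j$ equal to $27$ times its total exit rate. Let the sensed
channels sit in the fourth compartment, and let $\gamma_G=28$. In the limit of
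fast forward transport and $\tau\to0$, the characteristic equation is
\[
(\lambda+28)^4+k(\lambda+1)^3=0 .
\]
It has the roots $\pm4\sqrt5\,\ii$ at $k=1024$. With the degradation rates
frozen, the equation is $\lambda+28+k=0$, which is stable for every $k>0$.
Adaptation has turned the cell into the three-stage phase-shift oscillator of
circuit theory \citep{ginzton1941}.

\section{Conclusions}
Fast local adaptation can destabilize a neuron that is stable without it. In
the worst case over morphologies and local gains, the admissible rate of the
global loop is $1/\Phi(\tau,\theta)$. Instability below the classical bound
$k\tau=\pi/2$ needs very unequal channel lifetimes, and instability below
$k\tau=1$ also needs three adaptive compartments. The extremal neurons use
widely separated rates, and we do not claim that they are physiological. We
have not optimized the factor $5$ in Theorem~\ref{thm:uniform} or the
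coefficient of $\tau$ in Theorem~\ref{thm:depth}. We leave open whether a
comparable bound gives global stability.

\section{Proofs}
Parts 1 and 2 are common to all results. Parts 3--5 prove
Theorems~\ref{thm:main} and~\ref{thm:uniform}. Part 6 proves
Theorem~\ref{thm:depth} and Corollary~\ref{cor:cable}.

\textbf{Part 1: the characteristic equation}

Consider the eigenvalue equations of the Jacobian for $\re\lambda\ge0$. They
give $\delta g_j=s_j\theta_j\delta m_j/(1+\lambda\theta_j)$. Since
$g_j^*=s_j\theta_jm_j^*$, they also give
\[
m_j^*\,\delta\omega_j^m
=\frac{\kappa_j\,\delta m_j}{(1+\lambda\theta_j)(1+\lambda\epsilon_j)} .
\]
Hence $(\lambda I+A+Z(\lambda))\delta m=B\delta u$, where $Z=\diag\{z_j\}$ and
\[
z_j(\lambda)=\kappa_j\Big(\frac{\epsilon_j}{\theta_j}
+\frac1{(1+\lambda\theta_j)(1+\lambda\epsilon_j)}\Big).
\]
For $x\ge0$, define the convex cone
\[
\Sigma_x=\{a-\ii b:\ a\ge0,\ 0\le b\le xa\}.
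\]
Let $\nu\ge0$ and
$D_j=(1+\nu^2\theta_j^2)(1+\nu^2\epsilon_j^2)\ge\nu^2\theta_j^2$. Then
\begin{align*}
\re z_j(\ii\nu)&=\frac{\kappa_j}{D_j}\Big(\frac{\epsilon_j}{\theta_j}D_j
+1-\nu^2\theta_j\epsilon_j\Big)\ge\frac{\kappa_j}{D_j},\\
-\im z_j(\ii\nu)&=\frac{\kappa_j}{D_j}\,\nu(\theta_j+\epsilon_j).
\end{align*}
Therefore
\begin{equation}
\label{eq:sector}
z_j(\ii\nu)\in\Sigma_{\nu(\theta_j+\epsilon_j)}\cap\Sigma_{\nu\theta}.
\end{equation}
Each $z_j$ is a proper real rational function with no poles in
$\re\lambda\ge0$, so $\re z_j\ge0$ there by the minimum principle. By
\eqref{eq:fast}, $\lambda I+A+Z(\lambda)$ is then strictly column diagonally
dominant, hence invertible. In particular, the system with $u$ held at $u^*$ is
stable. Define
\[
R_j(\lambda)=\frac{[(\lambda I+A+Z(\lambda))^{-1}B]_j}{w_j},\quad
H(\lambda)=\sum_j\frac{p_jR_j(\lambda)}{1+\lambda\theta_j}.
\]
The eigenvalues of the Jacobian in $\re\lambda\ge0$ are exactly the roots there
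of
\begin{equation}
\label{eq:char}
\lambda+\gamma_G+kH(\lambda)=0 .
\end{equation}
Also $H(0)>0$, because $A+Z(0)$ is an irreducible nonsingular M-matrix.

Multiply $k_G\psi'(G^*)$ in the Jacobian by $\eta\in[0,1]$. The resulting
matrix is Hurwitz at $\eta=0$ and is never singular. If it is not Hurwitz at
$\eta=1$, continuity of the eigenvalues gives $\eta\in(0,1]$ and $\nu>0$ with
$H(\ii\nu)=-(\gamma_G+\ii\nu)/(\eta k)$. So, if the equilibrium is not stable,
there is $\nu>0$ with
\begin{equation}
\label{eq:cross}
\re H(\ii\nu)<0,\qquad -\im H(\ii\nu)\ge\nu/k .
\end{equation}

\textbf{Part 2: the response as an average over channel histories}

Fix $\nu>0$ and put $x=\nu\theta$. Let $X_t$ be the Markov chain with jump
rates $v_{jl}$, started at the soma. For complex numbers $a_l$, the
Feynman--Kac formula for finite chains states that
\[
\big[e^{t(L-\diag\{a_l\})}B\big]_j
=\mathrm E\Big[e^{-\int_0^ta_{X_s}ds}\,\mathbf 1_{X_t=j}\Big].
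\]
Give the pair $(X,t)$ the density
\[
w_j^{-1}e^{-\int_0^t\mu_{X_s}ds}\,\mathbf 1_{X_t=j}
\]
with respect to the law of $X$ times Lebesgue measure on $t\ge0$. Its total
mass is $(A^{-1}B)_j/w_j=1$. Writing $\EE_j$ for the corresponding expectation,
we obtain $\EE_jt=t_j$ and
\begin{equation}
\label{eq:FK}
R_j(\ii\nu)=\EE_j\,e^{-\ii\nu t-\zeta},\qquad
\zeta=\int_0^tz_{X_s}(\ii\nu)\,ds\in\Sigma_x .
\end{equation}
The inclusion follows from \eqref{eq:sector}. All integrals converge absolutely
because $\mu_l>0$ and $\re z_l\ge0$.

Now draw $j$ with probability $p_j$, and let $\EE$ be the overall expectation.
Then $H(\ii\nu)=\EE\xi$ and $\tau=\EE T$, where
\[
\xi=\frac{e^{-\ii\nu t-\zeta}}{1+\ii\nu\theta_j},\qquad T=t+\theta_j .
\]
If $\zeta=a-\ii b$, then $\rho=|\xi|\le e^{-a}$, and $\xi$ has the phase
$b-\nu t-\arctan(\nu\theta_j)\in[-\nu T,xa]$. According to the sign of this
phase, every history is of one of two kinds:
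\begin{equation}
\label{eq:kinds}
\begin{aligned}
\text{lag:}\quad&\xi=\rho e^{-\ii y},&&0\le y\le\nu T,\quad \rho\le1;\\
\text{lead:}\quad&\xi=\rho e^{\ii\alpha},&&\alpha>0,\quad
\rho\le e^{-\alpha/x}.
\end{aligned}
\end{equation}
If $\II=\emptyset$, there are only lags.

\textbf{Part 3: proof of Theorem~\ref{thm:main}(a)}

Suppose that \eqref{eq:cross} holds. We replace $\xi$ by a variable $\xi'$
whose real and imaginary parts are both no larger. In a lag with $y>\pi$,
replace $y$ by $\arccos(\cos y)\in[0,\pi]$. In a lead, first reduce $\alpha$
modulo $2\pi$, which preserves the bound on $\rho$. Then replace $\xi$ by $0$
if $\alpha<\pi/2$, and by $-\ii\rho$ if $\alpha>3\pi/2$. The lags still satisfy
\eqref{eq:kinds}, now with $y\le\pi$, and the leads lie in the compact set
\[
\mathcal S=\{\rho e^{\ii\alpha}:\ \tfrac\pi2\le\alpha\le\tfrac{3\pi}2,\
0\le\rho e^{\alpha/x}\le1\}.
\]

The Hessian of a function $\rho e^{\ii\alpha}\mapsto\rho f(\alpha)$ has the
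eigenvalues $0$ and $(f+f'')/\rho$. So the function is convex on a closed
half-plane bounded by a line through $0$ if $f+f''\ge0$ on the corresponding
interval. It follows that $\mathcal S$ is convex, and that
$\rho e^{-\ii y}\mapsto\rho y$ is convex on the closed lower half-plane.

Let $P$ be the probability of a lag, and write
$\EE[\xi'\mathbf 1_{\rm lag}]=qe^{-\ii y}$ with $q\ge0$ and $y\in[0,\pi]$. Then
$q\le P$, and Jensen's inequality gives $qy\le\nu\,\EE T=\nu\tau$. Since
$\mathcal S$ is convex and contains $0$,
\[
\EE[\xi'\mathbf 1_{\rm lead}]\in(1-P)\mathcal S\subseteq(1-q)\mathcal S .
\]
Thus $h=\EE\xi'$ has the form \eqref{eq:h} and satisfies
\eqref{eq:constraints}, with $-\im h\ge\nu/k$. Hence $k\Phi(\tau,\theta)\ge1$,
which proves (a).

\textbf{Part 4: explicit bounds}

\emph{Part 4.a: two scalar inequalities.} For $0\le b\le2/\pi$, let
$F_b(\xi)=-\im\xi-b\re\xi$. Note that $-\im\xi\le F_b(\xi)$ when $\re\xi<0$.

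The function $y+\cos y-\frac\pi2\sin y$ decreases on $[0,\frac\pi2]$, vanishes
at $\frac\pi2$, increases on $[\frac\pi2,\pi]$, and is positive for $y\ge\pi$.
Also $\sin y-\frac2\pi y<0.211$ for $y\ge0$, the maximum being at
$y=\arccos\frac2\pi$. A convex combination of these two bounds gives
\begin{equation}
\label{eq:lag}
F_b(e^{-\ii y})\le\tfrac2\pi y+0.211\big(1-\tfrac\pi2b\big),\qquad y\ge0 .
\end{equation}

Put $\beta=\arctan b$. Then
$F_b(e^{\ii\alpha})=-\sqrt{1+b^2}\sin(\alpha+\beta)$. Over $\alpha\ge0$, its
product with $e^{-\alpha/x}$ is largest at $\alpha=\pi-\beta+\arctan x$. So,
for $\alpha\ge0$ and $0\le\rho\le e^{-\alpha/x}$,
\begin{equation}
\label{eq:lead}
\begin{gathered}
F_b(\rho e^{\ii\alpha})\le xf_b(x),\\
f_b(x)=\sqrt{\frac{1+b^2}{1+x^2}}\;e^{-(\pi-\beta+\arctan x)/x}.
\end{gathered}
\end{equation}
Differentiation gives $x^2f_b'/f_b=\pi-\beta+\arctan x-x$. This expression
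decreases in $x$ and is positive at $x=3.8$. Hence $f_b$ increases up to a
point $x_b>3.8$, where it takes its maximum
$e^{-1}\sqrt{(1+b^2)/(1+x_b^2)}$. In particular,
\begin{equation}
\label{eq:fmax}
\max f_0=C,\qquad \max f_{2/\pi}<0.112<\tfrac{2}{5\pi}.
\end{equation}

\emph{Part 4.b: proof of Theorem~\ref{thm:main}(c).} Let $h$ satisfy
\eqref{eq:h}--\eqref{eq:constraints}, and put $x=\nu\theta$. Choose $b=2/\pi$
if $x<1.8$, $b=2/(3\pi)$ if $1.8\le x<2.7$, and $b=0$ otherwise. In each case
\[
0.211\big(1-\tfrac\pi2b\big)\le\tfrac{0.211}{2.7}\,x<Cx .
\]
Moreover $f_b(x)\le C$. In the last case this is \eqref{eq:fmax}. In the other
two it follows from monotonicity and the values $f_{2/\pi}(1.8)<0.077$ and
$f_{2/(3\pi)}(2.7)<0.077$. By \eqref{eq:lag} and \eqref{eq:lead},
\begin{align*}
-\im h\le F_b(h)&\le q\big(\tfrac2\pi y+Cx\big)+(1-q)Cx\\
&\le\nu\big(\tfrac2\pi\tau+C\theta\big).
\end{align*}
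This is the upper bound. Taking $q=1$ and $y=\nu\tau\downarrow\pi/2$ gives
$\Phi\ge\frac2\pi\tau$. Taking $q=0$, $\alpha=\nu\theta=x_0$ and $\rho=1/e$
gives $\Phi\ge C\theta$.

\emph{Part 4.c: stability in Theorem~\ref{thm:uniform}.} Take $b=2/\pi$. Every
lag in \eqref{eq:kinds} satisfies $F_b(\xi)\le\frac2\pi\nu T$, by
\eqref{eq:lag}. A lead that ends in compartment $j$ has $c_j>0$, so
\eqref{eq:lead} and \eqref{eq:fmax} give
\[
F_b(\xi)\le\tfrac2{5\pi}\nu\theta\le\tfrac2\pi\nu\theta_j\le\tfrac2\pi\nu T .
\]
Averaging yields $F_b(H(\ii\nu))\le\frac2\pi\nu\tau$. Therefore
\eqref{eq:cross} forces $k\tau\ge\pi/2$.

\textbf{Part 5: construction of unstable neurons}

We first design $H$, $\tau$ and $\theta$ at $\epsilon=0$, where all the
formulas above still make sense, and then close the global loop.

\emph{Part 5.a: choice of parameters.} Take a tree rooted at the soma, a set
$\II$ containing no tip, lifetimes $\theta_j$, and numbers $\sigma_j>0$ and
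$\kappa>0$. For the moment, let the rates toward the soma be zero. Choose
positive $\omega_j^*$ and positive outward rates such that
$\omega_j^*+\sum_lv_{jl}=\sigma_j$, with $\omega_j^*<\kappa$ on $\II$.

Set $u^*=1$ and $m^*=w$, and choose $s_j$ so that $g_j^*=1$ away from the tips.
Set $\gamma_L=1$, $k_L=\kappa$ and $\bar g_j=1-\omega_j^*/\kappa>0$ on $\II$.
Place the barrier layer below $\min_j\omega_j^*$. This is an equilibrium of the
equations for $m$, $g$ and $\omega^m$, and $\kappa_j=\kappa$ on $\II$.

Take equal weights $c_j$, so that $p_j$ is proportional to $g_j^*$. Large
values of $s_j$ at the tips bring $p$ as close as we wish to any given
distribution on the tips, without changing $R_j$ or $t_j$. Since $A$ is
triangular,
\[
R_j(\lambda)=\prod_l\Big(1+\frac{\lambda+z_l(\lambda)}{\sigma_l}\Big)^{-1},
\qquad t_j=\sum_l\frac1{\sigma_l},
\]
where $l$ runs along the path from the soma to $j$, ends included. At a given
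frequency $\nu$ we use three building blocks.
\begin{itemize}
\item A \emph{lag block} has $N$ non-adaptive compartments with
$\sigma_l=N\nu/y$. It contributes the factor $(1+\ii y/N)^{-N}$ and the time
$y/\nu$.
\item A \emph{lead block} has $N$ adaptive compartments with lifetime $\theta'$
and $\sigma_l=\kappa/a$, where $a>0$. As $\kappa\to\infty$, its time tends to
$0$ and its factor tends to
\begin{equation}
\label{eq:block}
\Big(1+\frac a{1+\ii\nu\theta'}\Big)^{-N}.
\end{equation}
\item A \emph{neutral} compartment is non-adaptive, with $\sigma_l\to\infty$
and $\theta_l\to0$. In the limit it contributes the factor $1$ and no time.
\end{itemize}
We fix $N$ first, then the rates and lifetimes, and then the values of $s_j$ at
the tips. Last, we make the rates toward the soma positive and small, and
recompute $s_j$ to keep $g^*$ unchanged. By continuity, this last step changes
$H(\ii\nu)$ and $\tau$ as little as we wish.

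\emph{Part 5.b: closing the loop.} Suppose that the design achieves
$\tau<\tau_0$, $\theta<\theta_0$, and
\begin{equation}
\label{eq:goal}
\re H(\ii\nu)<0,\qquad-\im H(\ii\nu)>\nu/k_0 .
\end{equation}
For small $\eta>0$, put $\lambda=\eta+\ii\nu$ and
\[
k=-\nu/\im H(\lambda),\qquad\gamma_G=-\eta-k\re H(\lambda).
\]
Then $0<k<k_0$, $\gamma_G>0$, and $\lambda$ solves \eqref{eq:char}. Choose
$k_G$ to produce this $k$ in \eqref{eq:three}. The target
\[
[Ca^{2+}]_{\rm target}=\psi(G^*)+(\gamma_G/k)\,G^*\psi'(G^*)
\]
then gives $\dot u=0$. It lies in the range of $\psi$ if the common value of
the $c_j$, which does not affect $H$, is small.

As $\epsilon\to0$, the numbers \eqref{eq:three} converge to their designed
values. The left side of \eqref{eq:char} converges locally uniformly in
$\re\lambda>0$, and its limit is not identically zero, being positive for real
$\lambda>0$. By Hurwitz's theorem on zeros of analytic functions, a root stays
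in $\re\lambda>0$ for all small $\epsilon>0$.

\emph{Part 5.c: proof of Theorem~\ref{thm:main}(b).} Choose $\nu$ and $h$
admissible for $(\tau_0,\theta_0)$, with $-\im h>\nu/k_0$. After a small
perturbation we may assume that $0<q<1$, $0<qy<\nu\tau_0$ and
$0<\rho<e^{-\alpha/(\nu\theta_0)}$. Put
\[
a_0=-\ln\rho,\quad\theta'=\frac\alpha{\nu a_0}<\theta_0,\quad
a=\frac{a_0(1+\nu^2\theta'^2)}N .
\]
Then \eqref{eq:block} equals $(1+(a_0-\ii\alpha)/N)^{-N}$, which tends to
$\rho e^{\ii\alpha}$ as $N\to\infty$.

Attach a lag block and a lead block to a neutral soma, as two dendrites. End
each with a neutral tip, and give the tips the weights $q$ and $1-q$,
respectively. Then $\theta=\theta'$, and $(H(\ii\nu),\tau)$ can be made
arbitrarily close to $(h,qy/\nu)$. Part 5.b completes the proof.

\emph{Part 5.d: optimality in Theorem~\ref{thm:uniform}.} Use a single lag
block with $y$ slightly above $\pi/2$, and let all lifetimes be equal and
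small. Then $(H(\ii\nu),\tau)$ approaches $(e^{-\ii y},y/\nu)$. Part 5.b gives
unstable neurons with $k\tau$ close to $y/\sin y$, hence arbitrarily close to
$\pi/2$.

\textbf{Part 6: few adaptive compartments, and shallow trees}

Fix $\nu>0$ and $x=\nu\theta$, and evaluate $z_j$ and $R_j$ at $\ii\nu$. Let
$\mathcal P_d$ be the set of products of $d$ factors $(1+\zeta)^{-1}$, each
with its own $\zeta\in\Sigma_x$. Shorter products are included, since
$0\in\Sigma_x$. Put $K=\conv(\mathcal P_d\cup\{0\})$.

\emph{Part 6.a: the bound $-\im\xi\le C_dx$ on $K$.} If
$(1+\zeta)^{-1}=\rho e^{\ii\varphi}$ with $\zeta\in\Sigma_x$, then
$0\le\varphi<\arctan x$ and
\begin{equation}
\label{eq:stage}
\rho\le\cos\varphi-x^{-1}\sin\varphi .
\end{equation}
Equality holds when $\zeta=a/(1+\ii x)$ with $a\ge0$. The right side of
\eqref{eq:stage} is positive and concave on $[0,\arctan x)$. By the
arithmetic--geometric mean inequality, a product $\xi$ of $d$ factors with mean
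phase $\varphi$ has phase $d\varphi$ and modulus at most
$(\cos\varphi-x^{-1}\sin\varphi)^d$. If $\varphi=0$, then $\xi$ is real.
Otherwise put $\eta=x^{-1}\tan\varphi\in(0,1)$. Then
\begin{equation}
\label{eq:amgm}
\frac{|\xi|}x\le\eta(1-\eta)^d\,\frac{\cos^{d+1}\varphi}{\sin\varphi}
\le\frac{d^d}{(d+1)^{d+1}}\,\frac{\cos^{d+1}\varphi}{\sin\varphi}.
\end{equation}
Since $C_d\ge0$, this proves the bound on $\mathcal P_d$, and hence on $K$.

It now suffices to show that, for every $j$,
\begin{equation}
\label{eq:dist}
\operatorname{dist}\Big(\frac{R_j}{1+\ii\nu\theta_j},K\Big)
\le\nu(t_j+\theta_j).
\end{equation}
Indeed, averaging then gives $-\im H(\ii\nu)\le\nu(\tau+C_d\theta)$, which
excludes \eqref{eq:cross} when $k(\tau+C_d\theta)<1$.

\emph{Part 6.b: removing the lag.} Let
\[
r_j=\EE_je^{-\zeta}=[(A+Z(\ii\nu))^{-1}B]_j/w_j .
\]
By \eqref{eq:FK}, $|R_j|\le1$ and $|R_j-r_j|\le\nu t_j$. So \eqref{eq:dist}
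holds whenever $r_j\in K$. Introduce an extra index $0$ with $r_0=1$, and set
$q_{j0}=B_j/w_j$ and $q_{jl}=v_{lj}w_l/w_j$. Using $Aw=B$, the equations for
$r$ become
\begin{equation}
\label{eq:harm}
z_jr_j=\sum_{l\ne j}q_{jl}(r_l-r_j),\qquad j=1,\dots,n,
\end{equation}
where the sum includes $l=0$. From every $j$ there is a path to $0$ along
positive coefficients $q_{jl}$.

\emph{Part 6.c: case (a).} Consider the polygon
$\Pi=\conv\{0,r_0,\dots,r_n\}$, and let $r\notin\{0,1\}$ be a vertex. We claim
that some $j$ has $r_j=r$ and $z_j\ne0$. If not, then \eqref{eq:harm} and
extremality show that $r_j=r$ and $q_{jl}>0$ imply $r_l=r$. Following a path to
$0$ would give $r=1$. This proves the claim. In particular, at most $d$
vertices differ from $0$ and $1$.

The polygon $\Pi/r-1$ has a vertex at the origin, so it generates a cone of
opening less than $\pi$. This cone contains $-1$, because $0\in\Pi$. It
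contains $z_j$, by \eqref{eq:harm}. Since $-\pi/2<\arg z_j\le0$, we must have
$\arg z_j<0$, and one edge of the cone has its argument in $[\arg z_j,0)$. That
edge passes through another vertex $\zeta$ of $\Pi/r-1$, and
$\zeta\in\Sigma_x\setminus\{0\}$. Hence $r=r'/(1+\zeta)$, where $r'$ is a
vertex of $\Pi$ with $|r'|>|r|$.

Repeat this step as long as the new vertex differs from $1$. The moduli
increase strictly, so we reach $1$ in at most $d$ steps. Thus
$r\in\mathcal P_d$. It follows that $\Pi\subseteq K$, and \eqref{eq:dist}
holds.

\emph{Part 6.d: case (b).} Write $j^-$ for the parent of $j$, with $1^-=0$. The
cone $\Sigma_x$ is invariant under $\zeta\mapsto\zeta/(1+\zeta)$, because this
equals $(1+\zeta^{-1})^{-1}$ for $\zeta\neq0$. Induction from the tips in
\eqref{eq:harm} therefore gives $r_j=r_{j^-}/(1+\zeta_j)$, where
\[
\zeta_j=\frac1{q_{jj^-}}\Big(z_j+\sum_{l:\,l^-=j}q_{jl}
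\frac{\zeta_l}{1+\zeta_l}\Big)\in\Sigma_x .
\]
So $r_j\in\mathcal P_d$ if $j$ is fewer than $d$ edges from the soma.

A compartment $j$ at distance $d$ is a tip. With $\sigma=A_{jj}$, it satisfies
$t_j=t_{j^-}+1/\sigma$ and
\[
\frac{R_j}{1+\ii\nu\theta_j}=\Lambda R_{j^-},\qquad
\Lambda=\frac\sigma{(\sigma+\ii\nu+z_j)(1+\ii\nu\theta_j)} .
\]
By \eqref{eq:sector}, $|\Lambda|\le1$, and $\arg(\sigma+\ii\nu+z_j)$ lies
between $-\arctan(\nu(\theta_j+\epsilon_j))$ and $\nu/\sigma$. Hence
\[
-\nu(1/\sigma+\theta_j)\le\arg\Lambda\le\nu\epsilon_j\le\nu\theta_j .
\]
It follows that $\Lambda R_{j^-}$ is within
$\nu(t_{j^-}+1/\sigma+\theta_j)$ of the point $|\Lambda|r_{j^-}\in K$. This is
\eqref{eq:dist}.

\emph{Part 6.e: the values of $C_d$ and their optimality.} With
$s=\cos^2\varphi$, the function maximized in the definition of $C_d$ equals
$-s$, $-2s^2$, $s^2(1-4s)$ and $4s^3(1-2s)$ for $d=1,2,3,4$. Its maxima are
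$0$, $0$, $1/108$ and $27/512$. This gives the first four values in
\eqref{eq:values}.

Let $d\ge3$. The function $\cos^{d+1}\varphi/\sin\varphi$ is strictly
decreasing, so a maximizer $\varphi$ satisfies $\pi<d\varphi\le3\pi/2$. The
right endpoint is excluded: there the value is zero if $d=3$, and the
derivative is negative if $d\ge4$. Putting $\alpha=d\varphi$ and using uniform
convergence on $[\pi,3\pi/2]$, we get
$C_d\to e^{-1}\max(-\sin\alpha/\alpha)=C$.

Now suppose that $k_0C_d\theta_0>1$, so that $d\ge3$. Pick $\theta'<\theta_0$
with $k_0C_d\theta'>1$. For a maximizer $\varphi$, set $x=(d+1)\tan\varphi$ and
$\nu=x/\theta'$. As $a$ ranges over $(0,\infty)$, the phase of
$(1+a/(1+\ii x))^{-1}$ covers $(0,\arctan x)$. Choose $a$ so that this phase is
$\varphi$. Then \eqref{eq:stage} and \eqref{eq:amgm} are equalities. So the
factor \eqref{eq:block}, with $N=d$, has negative real part and imaginary part
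$-C_d\nu\theta'$. A lead block that starts at the soma, followed by one neutral
tip, thus achieves \eqref{eq:goal} with $\tau$ arbitrarily small. Part 5.b
completes the proof of Theorem~\ref{thm:depth}.

\emph{Part 6.f: proof of Corollary~\ref{cor:cable}.} Take this cable with
$d=3$, $\theta_0=1$, $k_0=1025$ and $\tau_0=1/(Mk_0)$. This gives (c), and
Part 1 gives (a). Holding $\omega^m$ at $\omega^*$ produces a neuron with
$\II=\emptyset$, whose $k$ and $\tau$ are the values designed at $\epsilon=0$.
They satisfy $Mk\tau<1<\pi/2$, so (b) follows from Part 4.c.

\end{document}
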